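\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\X}{\mathbf X}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\osc}{\operatorname{osc}}

\title{A Sharp Spectral Threshold for the Ergodicity of Risk Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large the $L^2$ spectral gap of a Markov chain must be for a risk map built on it to have a long-run average. To every law-invariant, $L^r$-Lipschitz risk measure, convex or not, we associate a critical correlation $\theta_*>0$, given by a variational formula in its sub-upper-module. If the maximal correlation of two successive states is below $\theta_*$, then the Poisson equation is solvable, the average risk exists, and there is an invariant risk measure. No Lyapunov or Doeblin condition is needed. Above $\theta_*$, we construct a chain and a bounded cost for which the average risk converges at no state and no invariant risk measure exists on any $L^q$. We evaluate $\theta_*$ for Choquet integrals and find its asymptotics for the mean-semideviation. As an application, we solve average risk control problems in which no local Doeblin condition can hold.
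\end{abstract}

\section{Introduction}

\emph{Risk maps} describe an agent who moves along a Markov chain and does not judge uncertain costs by their mean. The conditional expectation is replaced by a one-step risk measure, and costs are evaluated backwards in time. Ruszczy\'nski \cite{R} developed this construction for coherent risk measures. Shen, Stannat and Obermayer \cite{SSO} extended it to the non-convex risk measures of behavioral economics and to the long-run average. For a risk map $\cR$ and a cost $c$, the $n$-stage total risk is given by
\begin{equation}\label{eq:J}
J_0=0,\qquad J_{n+1}=c+\cR(J_n).
\end{equation}
Its growth is studied in \cite{SSO} through the \emph{Poisson equation}
\begin{equation}\label{eq:poisson}
c+\cR(h)=\rho+h
\end{equation}
and through an \emph{invariant risk measure}, that is, a risk measure $\nu$ with
\begin{equation}\label{eq:inv}
\nu(c+\cR(v))=\nu(v)+\rho\quad\text{for all }v.
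\end{equation}

On Borel spaces, the criteria known to us for general risk maps are of Harris type. In \cite{SSO}, a Lyapunov condition is imposed on a coherent majorant of $\cR$, its \emph{sub-upper-module}, together with a nonlinear Doeblin condition. A smaller majorant is used in \cite{SOS}. For sublinear semigroups, Zhao and Zhao \cite{ZZ} recently replaced the Doeblin condition by a local contraction of oscillations. These hypotheses concern the nonlinear operator and have to be verified for each pair of chain and agent.

For the chain alone, a standard measure of ergodicity is the norm $\theta(P)$ of its kernel $P$ on the centered functions in $L^2$ of the stationary law. This is the maximal correlation of two successive states, and $1-\theta(P)$ is the spectral gap. We ask: \emph{given the agent's risk measure, how small must $\theta(P)$ be for the risk map to inherit the ergodicity of the chain?}

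We give an exact answer. Let $\varphi$ be a law-invariant risk measure that is Lipschitz on some $L^r$, and let $\psi$ be its sub-upper-module. The threshold is
\begin{equation}\label{eq:intro}
\theta_*^2=\inf\Big\{\sum_i\omega_i(\E e^{\xi_i})^2:\ \sum_i\omega_i\E e^{2\xi_i}\le1,\ \psi(\xi_i)\ge0\text{ for all }i\Big\},
\end{equation}
where the infimum is over finite families of bounded random variables $\xi_i$ and probability weights $\omega_i$. Every chain with $\theta(P)<\theta_*$ admits solutions of \eqref{eq:poisson} and \eqref{eq:inv} for all bounded costs, and no larger constant has this property (Theorem \ref{th:main}). The sub-upper-module, which enters \cite{SSO} as an upper bound, therefore determines the threshold exactly, even when $\varphi$ is not convex.

For the conditional value at risk of the worst fraction $\beta$ of outcomes, $\theta_*=\beta$. For the expected maximum of $n$ independent draws, $\theta_*=e^{1-1/n}/n$. For the mean-semideviation with parameter $\lambda$, the condition $\lambda^2<2\log(1/\theta(P))$ is sufficient, and the constant $2$ is optimal.

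The closest earlier results based on a spectral gap concern linear operators. Negrea and Rosenthal \cite{NR} treat perturbations of a reversible kernel whose $L^2$ norm is smaller than the gap. Olesker-Taylor, Sauerwald and Sylvester \cite{OSS}, studying the biased walks of \cite{ABKLP}, show that a bounded-degree regular expander with gap $\gamma$ keeps a gap under edge weights whose adjacent ratios are at most $1+\gamma/32$. It can lose the gap when these ratios reach twice the degree. They also bound a biased step by a power mean, an idea related to Lemma \ref{lm:moment}.

Several of our tools come from the linear theory. Integrability-improving properties take the place of compactness in \cite{Sh,Hi,GW}. The comparison of entropy costs with a Dirichlet form goes back to \cite{DV}. Passing to $L^q$ with large $q$ to reach a critical constant is familiar from drift perturbations of the Laplacian \cite{KS}. Balancing two contractions in one seminorm is the device of Hairer and Mattingly \cite{HM}.

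Section \ref{sec:pre} fixes the setting. In Section \ref{sec:main} we state the main theorem, prove its positive half in Subsections \ref{sec:drift}--\ref{sec:poisson}, and construct the counterexample in Subsection \ref{sec:counter}. Section \ref{sec:ex} computes the threshold in examples. Control is added in Section \ref{sec:control}, and Section \ref{sec:gauss} treats a linear Gaussian model in any dimension.

\section{Preliminaries}\label{sec:pre}

\subsection{Risk Measures and Their Modules}
As in \cite{SSO}, a \emph{risk measure} is a monotone functional $\nu$ with $\nu(0)=0$ and $\nu(v+s)=\nu(v)+s$ for constants $s$. All our risk measures are real-valued. Random variables are defined on $[0,1]$ with Lebesgue measure $\mathbb P$. For $p\in[0,1]$, we write $\one_p$ for the indicator of $[0,p]$. The following assumption is in force throughout.

\begin{assumption}\label{as:lip}
For some $r\in[1,\infty)$ and $C_0<\infty$, $\varphi$ is a law-invariant risk measure on $L^r(\mathbb P)$ with $|\varphi(U)-\varphi(V)|\le C_0\|U-V\|_r$.
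\end{assumption}

The sub-upper-module of \cite[Section 3.1]{SSO}, called the \emph{module} below, is
\begin{equation}\label{eq:module}
\psi(V):=\sup_{U\in L^r,\ s>0}\frac{\varphi(U+sV)-\varphi(U)}{s}.
\end{equation}
It is shown there that $\psi$ is a coherent risk measure, and that $\psi=\varphi$ when $\varphi$ is coherent. With $\underline\psi(V):=-\psi(-V)$, we have
\begin{equation}\label{eq:sandwich}
\underline\psi(V)\le\varphi(U+V)-\varphi(U)\le\psi(V).
\end{equation}

The module also satisfies Assumption \ref{as:lip}. The Lipschitz bound follows from subadditivity and $\psi(V)\le C_0\|V\|_r$. For law invariance, note that simple $U$ suffice in \eqref{eq:module}. If $V$ and $V'$ are simple with the same law, then for each simple $U$ there is $U'$ such that $(U',V')$ has the law of $(U,V)$. Hence $\psi(V)=\psi(V')$, and the general case follows by approximation.

\begin{definition}
The risk measure $\varphi$ is \textbf{strict} if $\psi(\one_p)<1$ for all $p<1$, or equivalently, if $\underline\psi(\one_p)>0$ for all $p>0$.
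\end{definition}

{\em Remark.} Assumption \ref{as:lip} covers the mean-semideviation, the conditional value at risk, and Choquet integrals with the usual Tversky--Kahneman weights. It excludes the entropic risk measure, for which a linear spectral theory is available \cite{KM}. Strictness is not needed for the main theorem.

\subsection{Risk Maps on Markov Chains}
Let $P$ be a Markov kernel on a Borel space $\X$ with an invariant probability measure $\mu$. For functions on $\X$, $\|\cdot\|_q$ is the norm of $L^q=L^q(\mu)$, and inequalities hold $\mu$-a.e.\ unless stated otherwise. Put
\[
\theta(P):=\sup\{\|Pg\|_2:\ \mu(g)=0,\ \|g\|_2\le1\}.
\]
We assume neither reversibility nor the existence of transition densities.

For a probability measure $Q$, let $\varphi(v;Q)$ be the value of $\varphi$ at the quantile function of $v$ under $Q$. Define the risk maps
\[
\cR_x(v):=\varphi(v;P_x),\qquad \cS_x(v):=\psi(v;P_x),\qquad \underline\cS_x(v):=\underline\psi(v;P_x).
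\]
They are measurable in $x$, since the quantile function is jointly measurable and $\varphi,\psi$ are continuous. For $q\ge r$ we have $|\cR v-\cR u|^q\le C_0^qP|v-u|^q$. Hence $\cR$ is a Lipschitz map of $L^q$ into itself, and so are $\cS$ and $\underline\cS$.

We call $\cT:L^q\to L^q$ \emph{dominated} if $\cT v-\cT u\le\cS(v-u)$ for all $u,v$. Such a map is monotone, commutes with the addition of constants, and satisfies
\[
\cT v-\cT u\ge\underline\cS(v-u),\qquad |\cT v-\cT u|\le\cS|v-u|.
\]
By \eqref{eq:sandwich}, the map $\cT_c:=c+\cR$ is dominated for each $c\in L^q$. Note that $J_n=\cT_c^n(0)$.

\section{Risk Maps without Control}\label{sec:main}

\subsection{The Critical Correlation}

\begin{definition}
Let $\mathcal K\subset\mathbb R^2$ be the convex hull of the points $((\E e^\xi)^2,\E e^{2\xi})$ with $\xi$ bounded and $\psi(\xi)\ge0$. The \textbf{critical correlation} and the \textbf{entropy radius} of $\varphi$ are
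\[
\theta_*:=\inf\{\sqrt t:\ (t,s)\in\mathcal K,\ s\le1\},\qquad
\kappa:=\sup_{\xi\text{ bounded}}\{\psi(\xi)-\log\E e^\xi\}.
\]
\end{definition}

{\em Remark.} Consider a random walk on $\mathbb R$ with steps $\xi$. The measure $e^{-2l}dl$ is subinvariant when $\E e^{2\xi}\le1$, and the transition operator has norm $\E e^\xi$ on its $L^2$ space. When $\psi(\xi)>0$, suitable background costs make the agent perceive an upward drift. The counterexample of Subsection \ref{sec:counter} is built from such walks.

\begin{proposition}\label{pr:basic}
(i) $0<e^{-\kappa}\le\theta_*\le1$. (ii) Unless $\varphi$ is the expectation, $\mathcal K$ contains a point with both coordinates below $1$, and so $\theta_*<1$. (iii) $\psi(\one_p)<1$ for all $p<\theta_*$.
\end{proposition}

\begin{proof}
(i) If $\E e^\xi=1$, then $\xi\le re^{\xi/r}$ gives $\psi(\xi)\le rC_0$. Thus $\kappa<\infty$. Moreover, $\psi(\xi)\ge0$ implies $\E e^\xi\ge e^{-\kappa}$, and $\xi=0$ gives $\theta_*\le1$.

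(ii) If $\psi\le\E$ on bounded variables, then \eqref{eq:sandwich} gives $\varphi=\E$. Otherwise there is a bounded $\xi$ with $\psi(\xi)=0>\E\xi$. A small positive multiple of it gives the required point.

(iii) Suppose $\psi(\one_p)=1$. Then $\xi=k(\one_p-1)$ satisfies $\psi(\xi)=0$ and $\E e^{2\xi}\le1$, and $\E e^\xi\to p$ as $k\to\infty$. Hence $\theta_*\le p$.
\end{proof}

\begin{theorem}\label{th:main}
Let $\varphi$ satisfy Assumption \ref{as:lip}.

(i) For every $\theta\in[0,\theta_*)$ there is $q_0<\infty$ with the following property. If $\theta(P)\le\theta$, $q_0\le q<\infty$ and $c\in L^q$, then \eqref{eq:poisson} has a solution $(\rho,h)\in\mathbb R\times L^q$, the constant $\rho$ is unique, $J_n/n\to\rho$ a.e., and some risk measure on $L^q$ satisfies \eqref{eq:inv}.

(ii) For every $\theta\in(\theta_*,1)$ there are a chain with $\theta(P)\le\theta$ and a bounded cost $c$ such that
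\[
\liminf_n J_n(x)/n<\limsup_nJ_n(x)/n\quad\text{for every }x\in\X.
\]
Moreover, no risk measure on $L^q$ satisfies \eqref{eq:inv}, for any $q\in[r,\infty)$ and any $\rho$.
\end{theorem}

We prove part (i) under the following weaker hypothesis, which is needed in Section \ref{sec:gauss}.

\begin{assumption}\label{as:chain}
(a) For some $\theta\in[0,\theta_*)$ and $D<\infty$,
\[
\|Pg\|_2^2\le\theta^2\|g\|_2^2+D\|g\|_1^2\quad\text{for all }g\in L^2.
\]
(b) $\theta(P)\le\theta_0$ for some $\theta_0<1$, and at least one of the following holds: $\theta_0<\theta_*$; $\varphi$ is strict; $\varphi$ is convex; $\varphi$ is concave.
\end{assumption}

If $\theta(P)\le\theta<\theta_*$, then Assumption \ref{as:chain} holds with $D=1$ and $\theta_0=\theta$.

\subsection{A Drift Inequality in $L^q$}\label{sec:drift}

We first turn the definition of $\theta_*$ into a moment inequality.

\begin{lemma}\label{lm:moment}
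Let $0\le\theta<\theta_*$. There are $a_1,a_2\ge0$ with $a_1\theta^2+a_2<1$, and $q_0\ge2r$, such that
\[
\psi(V)^q\le a_1(\E V^{q/2})^2+a_2\E V^q\quad\text{for all }q\ge q_0,\ 0\le V\in L^q(\mathbb P).
\]
\end{lemma}

\begin{proof}
We claim that there are $a_1',a_2'\ge0$ with $a_1'\theta^2+a_2'<1$ and $a_1't+a_2's\ge1$ on $\mathcal K$. If $\varphi=\E$, take $(a_1',a_2')=(1,0)$.

Otherwise $(\theta^2,1)$ lies outside the closure of $\mathcal K+\mathbb R_+^2$. Indeed, suppose that $(t_n,s_n)\in\mathcal K$ with $t_n\le\theta^2+o(1)$ and $s_n\le1+o(1)$. Mixing in the point of Proposition \ref{pr:basic}(ii) with weight $o(1)$ makes the second coordinate at most $1$. This gives $\theta_*\le\theta$, a contradiction. A strictly separating linear functional has nonnegative coefficients, and normalizing it proves the claim.

Applying the claim to $\xi-\psi(\xi)$, we obtain
\begin{equation}\label{eq:exp}
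e^{2\psi(\xi)}\le a_1'(\E e^\xi)^2+a_2'\E e^{2\xi}\quad\text{for all bounded }\xi.
\end{equation}
By truncation and scaling, it suffices to treat bounded $V\ge0$ with $\E V^q=1$. Fix $\eta\in(0,1)$ and put $Y=V^{q/2}$, $\xi=\log(Y\vee\eta)$ and $\sigma=2/q\le1/r$. Then
\[
V\le e^{\sigma\xi}\le1+\sigma\xi+\tfrac12\sigma^2\xi^2e^{\xi^+/r}.
\]
Since $\xi\ge\log\eta$ and $\E e^{2\xi^+}\le2$, we have $C_0\|\xi^2e^{\xi^+/r}\|_r\le C_\eta$, with $C_\eta$ independent of $V$ and $q$. Hence $\psi(V)\le1+\sigma\psi(\xi)+\sigma^2C_\eta/2$. We also have $\E e^\xi\le\E Y+\eta$, $\E Y\le1$ and $\E e^{2\xi}\le1+\eta$. So \eqref{eq:exp} gives
\[
\psi(V)^q\le e^{2\psi(\xi)+\sigma C_\eta}\le e^{2C_\eta/q}\big(a_1'(\E Y)^2+a_2'+(3a_1'+a_2')\eta\big).
\]
Choose $\eta$ small, and then $q_0$ large.
\end{proof}

Until the end of Subsection \ref{sec:poisson}, Assumption \ref{as:chain} holds and $q\in[q_0,\infty)$ is fixed. Constants depend only on $\varphi,\theta,D,\theta_0$ and $q$. The next lemma replaces the Lyapunov condition.

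\begin{lemma}\label{lm:drift}
There are $\gamma\in(0,1)$ and $L_0\ge1$ such that, for all $0\le f\in L^q$,
\begin{equation}\label{eq:drift}
\|(\cS f-L_0\|f\|_q)^+\|_q\le\gamma\|f\|_q.
\end{equation}
With $L:=L_0/(1-\gamma)$, it follows that
\begin{equation}\label{eq:driftn}
\|(\cS^nf-L\|f\|_q)^+\|_q\le\gamma^n\|f\|_q,\qquad n\ge0.
\end{equation}
In particular, every composition of dominated maps is $(L+1)$-Lipschitz on $L^q$.
\end{lemma}

\begin{proof}
Let $\|f\|_q=1$, $v=(f-L_0)^+$ and $g=v^{q/2}$. Then $\|g\|_2\le1$ and, by the Cauchy--Schwarz inequality, $\|g\|_1^2\le\mu(f>L_0)\le L_0^{-q}$. Lemma \ref{lm:moment}, the invariance of $\mu$ and Assumption \ref{as:chain}(a) give
\[
\|\cS v\|_q^q\le a_1\|Pg\|_2^2+a_2\mu(Pg^2)\le a_1\theta^2+a_2+a_1DL_0^{-q}.
\]
The right side is below $1$ for large $L_0$. Since $\cS f\le L_0+\cS v$, this proves \eqref{eq:drift}.

By induction, $\cS^nf\le L_0\sum_{k<n}\gamma^k+f_n$ with $f_n\ge0$ and $\|f_n\|_q\le\gamma^n$, which gives \eqref{eq:driftn}. Finally, a composition $\cU$ of $n$ dominated maps satisfies $|\cU v-\cU u|\le\cS^n|v-u|$.
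\end{proof}

\subsection{Contraction in a Seminorm}
Put $K=4L$ and define
\[
[w]:=\inf\{\osc(b)+K\|f\|_q:\ w=b+f,\ b\in L^\infty\},\qquad w\in L^q,
\]
where $\osc$ is the essential oscillation. This seminorm is equivalent to the norm of $L^q/\mathbb R$, because
\begin{equation}\label{eq:equiv}
\tfrac12\|w-\mu(w)\|_q\le[w]\le K\|w-\mu(w)\|_q.
\end{equation}
For constants $s\le s'$ and $f\ge0$, truncation of $w$ to $[s,s']$ shows that
\begin{equation}\label{eq:trunc}
s-f\le w\le s'+f\quad\text{implies}\quad[w]\le s'-s+K\|f\|_q.
\end{equation}

\begin{lemma}\label{lm:nonexp}
Let $\gamma_1=(1+\gamma)/2$. If $\cU$ is a composition of one or more dominated maps and $v-u=b+f$ with $b\in L^\infty$, then
\[
[\cU v-\cU u]\le\osc(b)+\gamma_1K\|f\|_q.
\]
In particular, $[\cU v-\cU u]\le[v-u]$.
\end{lemma}

\begin{proof}
For a single dominated map, $\cU v-\cU u$ lies between $\operatorname{ess\,inf}b-\cS|f|$ and $\operatorname{ess\,sup}b+\cS|f|$. Now use \eqref{eq:drift}, \eqref{eq:trunc} and $2L_0+\gamma K=\gamma_1K$. Each dominated map is therefore nonexpansive for $[\cdot]$, so the bound persists under composition.
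\end{proof}

It remains to contract the bounded part. The next two lemmas replace the Doeblin condition.

\begin{lemma}\label{lm:spread}
Let $\theta_1\in(\theta_0,1)$ and $\mu(E_0)\ge p>0$. Define
\[
E_{k+1}=\{x:P_x(E_k)\ge(1-\theta_1)p\}.
\]
Then $\mu(E_k^c)\le(\theta_0/\theta_1)^{2k}/p$.
\end{lemma}

\begin{proof}
Suppose that $p_k:=\mu(E_k)\ge p$. The function $P\one_{E_k}$ has mean $p_k$ and variance at most $\theta_0^2p_k(1-p_k)$. On $E_{k+1}^c$ it is below its mean by more than $\theta_1p_k$. Cantelli's inequality yields
\[
\frac{1-p_{k+1}}{p_{k+1}}\le\frac{\theta_0^2}{\theta_1^2}\cdot\frac{1-p_k}{p_k}.
\]
In particular $p_{k+1}\ge p$, and the claim follows by induction.
\end{proof}

A risk measure that is not strict may ignore some events. We show that it cannot ignore too much on both sides at once.

\begin{lemma}\label{lm:twosided}
There is $\theta_1\in(\theta_0,1)$ with the following property. For every $\eta\in(0,\frac12)$ there is $\epsilon\in(0,1)$ such that, for all $p\in[\eta,1-\eta]$ and $s>0$,
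\begin{equation}\label{eq:alt}
\varphi(s\one_{(1-\theta_1)p})\ge\epsilon s\qquad\text{or}\qquad-\varphi(-s\one_{(1-\theta_1)(1-p)})\ge\epsilon s.
\end{equation}
\end{lemma}

\begin{proof}
If $\theta_0<\theta_*$ or $\varphi$ is strict, choose $\theta_1\in(\theta_0,1)$ with $\psi(\one_{\theta_1})<1$. In the first case this uses Proposition \ref{pr:basic}(iii). Put $p_+=(1-\theta_1)p$ and $p_-=(1-\theta_1)(1-p)$. Since $1-p_-=p_++\theta_1$,
\[
s+\varphi(-s\one_{p_-})=\varphi(s\one_{1-p_-})\le\varphi(s\one_{p_+})+s\psi(\one_{\theta_1}).
\]
So \eqref{eq:alt} holds with $\epsilon=(1-\psi(\one_{\theta_1}))/2$.

Suppose that $\varphi$ is convex. The average of the $n$ rotations of $s\one_p$ by multiples of $1/n$ tends uniformly to $sp$, so $\varphi(s\one_p)\ge sp$ for every $p$. Hence any $\theta_1\in(\theta_0,1)$ works, with $\epsilon=(1-\theta_1)\eta$. If $\varphi$ is concave, apply this to $-\varphi(-\,\cdot)$.
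\end{proof}

\begin{proposition}\label{pr:contr}
There are $m\ge1$ and $\bar\alpha\in(0,1)$ such that:

(i) $[\cR^mw]\le\bar\alpha[w]$ for all $w\in L^q$;

(ii) if $\varphi$ is strict, then $[\cU v-\cU u]\le\bar\alpha[v-u]$ for every composition $\cU$ of $m$ dominated maps.
\end{proposition}

\begin{proof}
Let $\eta=(2K)^{-q}$ and take $\theta_1,\epsilon$ from Lemma \ref{lm:twosided}. Choose $m\ge1$ with $(\theta_0/\theta_1)^{2m}\le\eta^2$.

(i) We first show that, for bounded $b$,
\begin{equation}\label{eq:bounded}
[\cR^mb]\le\gamma_2\osc(b),\qquad\gamma_2:=1-\epsilon^{2m}/4.
\end{equation}
We may assume $0\le b\le d$, where $d=\osc(b)>0$. Let $E_0=\{b\ge d/2\}$ and $p=\mu(E_0)$. If $p<\eta$ or $p>1-\eta$, then \eqref{eq:trunc} gives
\[
[b]\le d/2+K\eta^{1/q}d/2=3d/4,
\]
and \eqref{eq:bounded} follows from Lemma \ref{lm:nonexp}.

Otherwise consider the scales $s_j=\epsilon^jd/2$. One of the two alternatives in \eqref{eq:alt} holds for at least $m$ of the scales $s_0,\dots,s_{2m-1}$. Suppose it is the first, at the indices $j_0<\dots<j_{m-1}$, and put $j_m=2m$. With the sets of Lemma \ref{lm:spread}, we claim that
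\[
\cR^kb\ge s_{j_k}\one_{E_k},\qquad0\le k\le m.
\]
This is clear for $k=0$. For the induction step, $\cR(s_{j_k}\one_{E_k})$ is nonnegative, and on $E_{k+1}$ it is at least
\[
\varphi(s_{j_k}\one_{(1-\theta_1)p})\ge\epsilon s_{j_k}\ge s_{j_{k+1}}.
\]
Thus $s_{2m}(1-\one_{E_m^c})\le\cR^mb\le d$, where $\mu(E_m^c)\le\eta$. By \eqref{eq:trunc}, $[\cR^mb]\le d-s_{2m}/2=\gamma_2d$. For the second alternative, apply the same argument to $d-b$, the set $E_0^c$ and the risk measure $-\varphi(-\,\cdot)$. This proves \eqref{eq:bounded}.

For $w=b+f$, Lemma \ref{lm:nonexp} now gives
\[
[\cR^mw]\le[\cR^mb]+[\cR^mw-\cR^mb]\le\gamma_2\osc(b)+\gamma_1K\|f\|_q.
\]
Taking the infimum proves (i) with the factor $\gamma_1\vee\gamma_2$.

(ii) Suppose first that $b=v-u$ is bounded, and let $d=\osc(b)$. After exchanging $u$ and $v$ if necessary and adding a constant, we have $0\le b\le d$ and $\mu(E_0)\ge\frac12$ for $E_0=\{b\ge d/2\}$. Apply Lemma \ref{lm:spread} with $p=\frac12$, and put $\epsilon_0=\underline\psi(\one_{(1-\theta_1)/2})>0$. The same induction gives
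\[
\tfrac12d\,\epsilon_0^m\one_{E_m}\le\underline\cS^mb\le\cU v-\cU u\le d.
\]
Hence $[\cU v-\cU u]\le\gamma_3d$ with $\gamma_3=1-\epsilon_0^m/4$. For general $v-u=b+f$, compare $\cU v$ and $\cU u$ with $\cU(u+b)$, as in (i). Take $\bar\alpha=\max(\gamma_1,\gamma_2,\gamma_3)$.
\end{proof}

\subsection{Poisson Equation and Invariant Risk Measure}\label{sec:poisson}
The next theorem contains Theorem \ref{th:main}(i). Without strictness, Proposition \ref{pr:contr} gives no contraction for $\cT_c$. We obtain a fixed point by showing that the centered orbit is bounded in the order of $L^q$.

\begin{theorem}\label{th:poisson}
Suppose Assumption \ref{as:chain} holds, $q_0\le q<\infty$ and $c\in L^q$.

(i) Equation \eqref{eq:poisson} has a solution $(\rho,h)\in\mathbb R\times L^q$, the constant $\rho$ is unique, and
\begin{equation}\label{eq:max}
\big\|\sup_n|J_n-n\rho|\big\|_q\le C\|c\|_q.
\end{equation}

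(ii) There is a Lipschitz risk measure $\nu$ on $L^q$ satisfying \eqref{eq:inv}.

(iii) If $\varphi$ is strict, then $h$ is unique up to a constant, $\nu$ is the only continuous invariant risk measure, and for all $v\in L^q$,
\[
\|\cT_c^nv-n\rho-h-\nu(v)+\nu(h)\|_q\le C\bar\alpha^{n/m}\|v-h\|_q.
\]
The constants depend on $P$ only through $\theta$, $D$ and $\theta_0$.
\end{theorem}

\begin{proof}
(i) By Lemma \ref{lm:nonexp} and induction, $[\cT_c^kw-\cR^kw]\le k[c]$. With Proposition \ref{pr:contr}(i), this gives $[J_{n+m}]\le\bar\alpha[J_n]+m[c]$. Therefore $[J_n]\le m[c]/(1-\bar\alpha)$ for all $n$. Writing $\bar J_n=\mu(J_n)$, we get $\|J_n-\bar J_n\|_q\le C\|c\|_q$. By Lemma \ref{lm:drift},
\[
|\bar J_{n+k}-\bar J_n-\bar J_k|\le\|\cT_c^n(J_k)-\cT_c^n(\bar J_k)\|_q\le C\|c\|_q.
\]
Fekete's lemma, in its subadditive and superadditive forms, yields $\rho$ with $|\bar J_n-n\rho|\le C\|c\|_q$. Put $\cD=\cT_c-\rho$ and $v_n=\cD^n(0)=J_n-n\rho$. Then $M:=\sup_n\|v_n\|_q\le C\|c\|_q$.

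Since $|v_{n+k}-v_n|\le\cS^n|v_k|$, inequality \eqref{eq:driftn} shows that every $v_{n+k}$, $k\ge0$, belongs to
\[
\{v\in L^q:\ \|(|v-v_n|-LM)^+\|_q\le\gamma^nM\}.
\]
This set is closed and convex, and hence weakly closed. Let $u$ be the weak limit of a subsequence of $(v_n)$. Then $u$ belongs to the set for every $n$, and
\[
\sup_n|v_n|\le|u|+LM+\sum_{n\ge0}(|u-v_n|-LM)^+.
\]
Taking norms proves \eqref{eq:max}.

Let $\bar v=\limsup_nv_n\in L^q$. Monotonicity gives $\cD(\sup_{k\ge n}v_k)\ge\sup_{k>n}v_k$. By dominated convergence and the continuity of $\cD$, we obtain $\cD\bar v\ge\bar v$. The sequence $\cD^n\bar v$ is thus nondecreasing. It is bounded in $L^q$, because $\|\cD^n\bar v-v_n\|_q\le(L+1)\|\bar v\|_q$. It therefore converges in $L^q$ to some $h$, and $\cD h=h$.

If $(\rho',h')$ is any solution in $\mathbb R\times L^q$, then $\|h'+n\rho'-J_n\|_q\le(L+1)\|h'\|_q$ for all $n$. Hence $\rho'=\rho$.

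(ii) For each $v$, the sequence $\mu(\cD^nv)$ is bounded. Fix a Banach limit $\operatorname{LIM}$ and set
\[
\nu(v)=\operatorname{LIM}_n\mu(\cD^nv)-\operatorname{LIM}_n\mu(v_n).
\]
This is an $(L+1)$-Lipschitz risk measure. Shift invariance gives $\nu\circ\cD=\nu$, which is \eqref{eq:inv}.

(iii) Let $w_n=\cD^nv-h$. By Proposition \ref{pr:contr}(ii), $[w_n]\le\bar\alpha^{\lfloor n/m\rfloor}[v-h]$. For $k\ge0$, Lemma \ref{lm:drift} and \eqref{eq:equiv} give
\[
\|w_{n+k}-\mu(w_n)\|_q=\|\cD^k(h+w_n)-\cD^k(h+\mu(w_n))\|_q\le2(L+1)[w_n].
\]
So $w_n$ converges at the stated rate to a constant $\ell(v)$. In particular, $h$ is unique up to a constant. If $\nu'$ is a continuous invariant risk measure, then $\nu'(v)=\nu'(\cD^nv)\to\nu'(h)+\ell(v)$. Thus $\ell(v)=\nu'(v)-\nu'(h)$ and $\nu'(v)=\ell(v)-\ell(0)$.
\end{proof}

{\em Remark.} On a finite state space with $\mu_{\min}:=\min_x\mu(x)>0$, we have $\|v\|_\infty\le\mu_{\min}^{-1/q}\|v\|_q$. Suppose that $\varphi$ is strict and $\theta(P)\le\theta<\theta_*$. Then value iteration reduces the oscillation of the error by a factor $\varepsilon\le\frac12$ within $O(\log(1/(\varepsilon\mu_{\min})))$ steps. The implied constant depends only on $\varphi$ and $\theta$.

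\subsection{Failure above the Threshold}\label{sec:counter}
The chain constructed here has a level, a phase and a type. The level performs a random walk, and the type selects its step distribution. The phase creates the background costs under which the agent perceives an upward drift. In this subsection, inequalities hold at every state.

\begin{proof}[Proof of Theorem \ref{th:main}(ii)]
\emph{Step 1: the increments.} Choose finitely many bounded $\xi_i$ and weights $\omega_i>0$ that are admissible in \eqref{eq:intro} and satisfy $\sum_i\omega_i(\E e^{\xi_i})^2<\theta^2$. Not all $\xi_i$ vanish, so $s\mapsto\sum_i\omega_i\E e^{2s\xi_i}$ is strictly convex. It is therefore below $1$ on $(0,1)$. After multiplying the $\xi_i$ by a number slightly below $1$ and adding a small positive constant, we may assume
\[
\psi(\xi_i)>0,\qquad\sum_i\omega_i\E e^{2\xi_i}<1,\qquad\sum_i\omega_i(\E e^{\xi_i})^2<\theta^2.
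\]
By \eqref{eq:module}, for each $i$ there is a bounded $U$ such that the Lipschitz function $s\mapsto\varphi(U+s\xi_i)$ is not nonincreasing. It thus has a positive derivative at some $s_i$. Let $U_i$ be $U+s_i\xi_i$ plus a constant chosen so that $U_i\ge1$. Take $R\ge1$ and $B_0\ge0$ with $U_i\le R$ and $\xi_i\ge-B_0$ for all $i$, and put $H=2R(B_0+1)$.

We add one more type, with $U_0=1$ and $\xi_0=1+\Lambda\one_{e^{-\Lambda}}$, where $\Lambda>H$. It satisfies $\E e^{\xi_0}\le2e$ and $\E e^{2\xi_0}\ge e^\Lambda$. Give it a weight $\omega_0$ and multiply the other weights by $1-\omega_0$, choosing $\omega_0$ so that the first relation below holds. Since $\omega_0\to0$ as $\Lambda\to\infty$, for large $\Lambda$ we have
\begin{equation}\label{eq:balance}
\sum_{i\in I}\omega_i\E e^{2\xi_i}=1,\qquad t:=\sum_{i\in I}\omega_i(\E e^{\xi_i})^2<\theta^2,
\end{equation}
where $I$ is the enlarged set of types. There are $\epsilon\in(0,\frac12]$ and $\bar s>0$ such that
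\begin{equation}\label{eq:slope}
\frac{\varphi(U_i+s\xi_i)-\varphi(U_i)}{s}\ge2\epsilon\qquad(i\in I,\ 0<|s|\le\bar s).
\end{equation}
For $i=0$ this follows from $\xi_0\ge1$. Put $B=\max_i\|\xi_i\|_\infty$ and $M=2R+HR/\epsilon$.

\emph{Step 2: the chain.} Let $\X=[0,\infty)\times[0,M)\times I$, with points $x=(l,z,i)$. Write $\X_0=\{l=0\}$ and $\X_+=\{l>0\}$. Let $\zeta$ be the product of the uniform law on $[0,M)$ and $\omega$. Define
\[
\beta(l)=e^{-2l}\sum_i\omega_i\E[e^{2\xi_i};\,\xi_i\ge l]\quad(l>0),\qquad\bar\beta=\int_0^\infty\beta(l)\,dl.
\]
The function $\beta$ is positive on $(0,\Lambda+1]$ and vanishes beyond $B$. Given $\eta\in(0,1)$, the transitions are as follows.
\begin{itemize}
\item From $(l,z,i)\in\X_+$, the chain moves to $((l+\xi_i)^+,\ (z+U_i)\bmod M,\ j)$, where $j$ has law $\omega$ and is independent of $(\xi_i,U_i)$.
\item From $\X_0$, the next state has law $\big((1-\eta)\delta_0+\eta\bar\beta^{-1}\beta(l)\,dl\big)\otimes\zeta$.
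\end{itemize}
The finite measure $(\eta^{-1}\bar\beta\,\delta_0+e^{-2l}dl)\otimes\zeta$ is invariant. Indeed, rotations preserve the uniform law, so the new phase and type have law $\zeta$ independently of the new level. By \eqref{eq:balance}, the density brought to a level $l>0$ from $\X_+$ is
\[
\sum_i\omega_i\E[e^{-2(l-\xi_i)};\,\xi_i<l]=e^{-2l}-\beta(l),
\]
and $\X_0$ supplies $\beta(l)$. Conservation of mass takes care of level $0$. Let $\mu$ be the normalized measure, and note that $\mu(\X_0)\to1$ as $\eta\to0$.

To bound $\theta(P)$, let $g\in L^2$ and subtract a constant so that $\mu(g\one_{\X_0})=0$. Put $g_0=g\one_{\X_0}$ and $g_+=g\one_{\X_+}$. On $\X_0$ we have $Pg_0=0$ and $(Pg_+)^2\le\eta P(g_+^2)$. By invariance,
\[
\|Pg_0\|_2^2\le\mu(\one_{\X_+}P(g_0^2))=\eta\|g_0\|_2^2,\qquad\|\one_{\X_0}Pg_+\|_2^2\le\eta\|g_+\|_2^2.
\]
Let $\bar g=\sum_j\omega_jg_+(\cdot,\cdot,j)$, extended by zero to $l\le0$ and periodically in $z$. On $\X_+$ we have $Pg_+(l,z,i)=\E\bar g(l+\xi_i,z+U_i)$. In $L^2(\mathbb R\times[0,M),e^{-2l}dl\,dz)$, translation by $(\xi,U)$ multiplies norms by $e^\xi$. Minkowski's and Jensen's inequalities therefore give $\|\one_{\X_+}Pg_+\|_2^2\le t\|g_+\|_2^2$. Altogether,
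\[
\|Pg\|_2\le\sqrt{t+\eta}\,\|g_+\|_2+\sqrt\eta\,\|g_0\|_2\le\sqrt{t+2\eta}\,\|g\|_2.
\]
The variance of $g$ is $\|g\|_2^2-\mu(g_+)^2\ge\mu(\X_0)\|g\|_2^2$. Hence $\theta(P)^2\le(t+2\eta)/\mu(\X_0)$. Fix $\eta$ so small that $\theta(P)\le\theta$.

\emph{Step 3: barrier functions.} Let $\chi$ be the continuous $M$-periodic function that rises linearly from $-H$ to $0$ on $[-R,R]$ and falls back linearly on $[R,M-R]$. Its slopes are $B_0+1$ and $-\epsilon/R$. Define
\[
h(x)=z,\qquad y(x)=l+\chi(z),\qquad\cG^\pm(w)=\pm\big(\cR(h\pm w)-\cR(h)\big).
\]
Both $\cG^+$ and $\cG^-$ are monotone and commute with the addition of constants. We have $y\ge-H$, and one step changes $y$ by at most $B_1:=B+H$.

Let $A=\{l\ge H+1\}$. Under the transition law from $\X_0$, this event has probability $p>0$ and is independent of the uniform phase $Z$. For small $|s|$, the distribution functions of $Z+s\one_A$ and $Z+ps$ agree on $[|s|,M-|s|]$. Their quantile functions thus agree outside a set of measure $2|s|/M$, and they differ by at most $|s|$. Assumption \ref{as:lip} gives
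\[
\varphi(Z+s\one_A)=\varphi(Z)+ps+O(|s|^{1+1/r}).
\]
After decreasing $\bar s$, we have
\begin{equation}\label{eq:exit}
\cG^\pm(\bar s\one_A)\ge p\bar s/2\quad\text{on }\X_0.
\end{equation}

Put $\epsilon_1=p/(2H+2)$, $\delta=\bar s\epsilon\epsilon_1/3$ and $\tau=\delta/(\bar sB_1^2)$. For $N\in[1,\infty]$, let $f_N$ be the continuous function with $f_N(0)=0$ and right derivative
\[
f_N'(y)=\begin{cases}\epsilon_1,&y<0,\\1,&0\le y\le N,\\(1-\tau(y-N))^+,&y>N.\end{cases}
\]
Let $W_N(x)=\bar sf_N(y(x))$. This function is bounded for finite $N$, and $W_\infty\in L^q$ for all $q<\infty$. We claim that
\begin{equation}\label{eq:barrier}
\cG^\pm(W_N)\ge W_N-\delta/2+3\delta\one_{\{y\le N\}}.
\end{equation}

Let $x=(l,z,i)\in\X_+$ have successor $x'$, and put $s=\bar sf_N'(y(x))\in[0,\bar s]$. Since $f_N(y)+\tau y^2/2$ is convex,
\[
W_N(x')\ge W_N(x)+s\,(y(x')-y(x))-\delta/2.
\]
If $z<M-R$, then $h(x')=z+U_i$ and $y(x')-y(x)\ge\xi_i-\epsilon$, so \eqref{eq:slope} applies. If $z\ge M-R$, then $\chi$ has slope $B_0+1$ on $[z,z+U_i]$, so $y(x')-y(x)\ge1$. In both cases,
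\[
\cG^\pm_x(W_N)\ge W_N(x)+\epsilon s-\delta/2.
\]
When $y(x)\le N$, we have $\epsilon s\ge\bar s\epsilon\epsilon_1=3\delta$. This proves \eqref{eq:barrier} on $\X_+$.

For $x\in\X_0$ we have $W_N(x)\le0$. Since $W_N\ge\bar s(\one_A-\epsilon_1H)$, inequality \eqref{eq:exit} gives
\[
\cG_x^\pm(W_N)\ge\bar s(p/2-\epsilon_1H)=\bar s\epsilon_1\ge3\delta.
\]
This completes the proof of \eqref{eq:barrier}.

\emph{Step 4: the cost.} Let $c=h-\cR(h)+d$, where $|d|\le\delta$. This cost is bounded, and
\[
\cT_c(h\pm W_N)=h+d\pm\cG^\pm(W_N).
\]
By \eqref{eq:barrier} with $N=\infty$,
\[
\cT_c(h+W_\infty)\ge h+W_\infty+\delta,\qquad\cT_c(h-W_\infty)\le h-W_\infty-\delta.
\]
A risk measure on $L^q$ satisfying \eqref{eq:inv} would give both $\rho\ge\delta$ and $\rho\le-\delta$. So none exists, whatever the choice of $d$.

It remains to choose $d$ so that $J_n/n$ oscillates. Put $N_1=1$, $d=0$ on $\{y\le1\}$, and $d=(-1)^k\delta$ on $\{N_k<y\le N_{k+1}\}$, with $N_k$ defined recursively as follows. Given $N_1,\dots,N_k$, let $d_k$ equal $d$ on $\{y\le N_k\}$ and $(-1)^k\delta$ elsewhere. Let $c_k$ be the corresponding cost and $J_n^{(k)}$ its total risk. The bounded function $u_k=h+(-1)^kW_{N_k}$ satisfies
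\[
(-1)^k(\cT_{c_k}u_k-u_k)\ge\delta/2
\]
by \eqref{eq:barrier}. Iterating, we get $(-1)^kJ_n^{(k)}\ge n\delta/2-2\sup|u_k|$. Choose $n_k\ge k$ for which the right side is at least $n_k\delta/4$, and put $N_{k+1}=N_k+n_kB_1$.

If $y(x)\le N_k$, then $J_{n_k}(x)$ involves only the costs on $\{y\le N_{k+1}\}$, where $c=c_k$. Hence $(-1)^kJ_{n_k}(x)\ge n_k\delta/4$. Since $N_k\to\infty$, we obtain, for every $x$,
\[
\liminf_nJ_n(x)/n\le-\delta/4,\qquad\limsup_nJ_n(x)/n\ge\delta/4.\qedhere
\]
\end{proof}

{\em Remark.} Theorem \ref{th:main} does not decide the case $\theta(P)=\theta_*$. The chain above is not reversible, and the threshold within the class of reversible chains may be larger.

\section{Examples of Critical Correlations}\label{sec:ex}

\subsection{Choquet Integrals}
Let $G:[0,1]\to[0,1]$ be nondecreasing and absolutely continuous, with $G(0)=0$, $G(1)=1$ and $G'\in L^{r'}$ for some $r'\in(1,\infty)$. Write $V^*$ for the nonincreasing rearrangement of $V$. The Choquet integral with respect to $G\circ\mathbb P$ is
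\[
\varphi(V)=\int_0^1V^*(p)G'(p)\,dp.
\]
It satisfies Assumption \ref{as:lip} with $r$ conjugate to $r'$.

\begin{proposition}\label{pr:choquet}
Let $Z=(G')^*$. Then $\psi(V)=\E[ZV^*]$ and $\kappa=\E[Z\log Z]$, and $\varphi$ is strict if and only if $G'>0$ a.e. Moreover,
\begin{equation}\label{eq:single}
\theta_*=\inf\{\E e^\xi:\ \xi\text{ bounded},\ \E e^{2\xi}\le1,\ \E[Z\xi]\ge0\},
\end{equation}
and $\theta_*=e^{-\kappa}$ if and only if $\E Z^2\le e^{2\kappa}$.
\end{proposition}

\begin{proof}
On step functions with $n=2^k$ equal steps, $\varphi$ is a continuous piecewise linear function on $\mathbb R^n$. Its gradients are all the permutations of $(G(j/n)-G((j-1)/n))_j$. For $U$ and $V$ in this class, the supremum in \eqref{eq:module} is therefore $\E[Z_k^*V^*]$, where $Z_k$ is the dyadic conditional expectation of $G'$. Letting $k\to\infty$ and using density gives $\psi(V)=\E[ZV^*]$. The criterion for strictness follows. The value of $\kappa$ follows from $\E[Z\xi]\le\E[Z\xi^*]$ and the variational formula for relative entropy.

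Every $\xi$ admissible in \eqref{eq:single} is admissible in \eqref{eq:intro}. Conversely, given a family admissible in \eqref{eq:intro}, put $\xi=\sum_i\omega_i\xi_i^*$. Then $\E[Z\xi]\ge0$. H\"older's inequality and the arithmetic--geometric mean inequality give
\[
(\E e^\xi)^2\le\sum_i\omega_i(\E e^{\xi_i})^2,\qquad\E e^{2\xi}\le\sum_i\omega_i\E e^{2\xi_i}\le1.
\]
This proves \eqref{eq:single}.

Suppose $\E Z^2\le e^{2\kappa}$. By Proposition \ref{pr:basic}(i) we may assume $\kappa>0$. The variable $Y=e^{-\kappa}Z$ satisfies $\E Y<1$, $\E Y^2\le1$ and $\E[Z\log Y]=0$. By H\"older's inequality, $\E Y^{2s}<1$ for $s\in(\frac12,1)$. Hence, for small $\epsilon>0$, the truncation of $s\log Y+\epsilon$ to $[-k,k]$ is admissible in \eqref{eq:single} when $k$ is large. Letting $k\to\infty$, $\epsilon\to0$ and $s\to1$ gives $\theta_*\le\E Y=e^{-\kappa}$.

Conversely, suppose that admissible $\xi_n$ satisfy $\E e^{\xi_n}\to e^{-\kappa}$. The relative entropy of $Z$ with respect to $e^{\xi_n}/\E e^{\xi_n}$ is at most $\kappa+\log\E e^{\xi_n}\to0$. By Pinsker's inequality, $e^{\xi_n}\to e^{-\kappa}Z$ in $L^1$. Fatou's lemma gives $e^{-2\kappa}\E Z^2\le1$.
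\end{proof}

The threshold thus depends only on the distribution of $G'$, whether $G$ is concave, convex or inverse-S-shaped.

\paragraph{Conditional value at risk and trimmed means.} Suppose $\varphi$ averages the quantiles over a window of length $\beta$. Then $Z=\one_\beta/\beta$, $\kappa=\log(1/\beta)$ and $\E Z^2=1/\beta$. Hence $\theta_*=\beta$, wherever the window lies.

\paragraph{Wang transform.} Let $G(p)=\Phi(\Phi^{-1}(p)+\sigma)$, where $\Phi$ is the normal distribution function \cite{W}. Then $Z$ is lognormal, $\kappa=\sigma^2/2$ and $\E Z^2=e^{\sigma^2}$. Hence $\theta_*=e^{-\sigma^2/2}$.

\paragraph{Power weights.} Let $G(p)=p^a$ or $G(p)=1-(1-p)^a$, with $a>0$. Then $\kappa=\log a-1+1/a$. The moment $\E Z^2$ equals $a^2/(2a-1)$ for $a>\frac12$ and is infinite otherwise. The inequality $\log x\ge2(x-1)/(x+1)$ holds exactly when $x\ge1$. Taking $x=2a-1$, we find
\[
\theta_*=e^{1-1/a}/a\quad(a\ge1),\qquad\theta_*>e^{1-1/a}/a\quad(a<1).
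\]
For integer $a$, the second choice of $G$ gives the expected maximum of $a$ independent draws. The case $a<1$ shows that the entropy bound $e^{-\kappa}$ is not the threshold in general.

\paragraph{Prospect theory.} For $\frac12\le a<1$, the Tversky--Kahneman weight \cite{TK}
\[
G(p)=p^a\big(p^a+(1-p)^a\big)^{-1/a}
\]
has a positive derivative of order $O(p^{a-1}+(1-p)^{a-1})$. Its Choquet integral is therefore strict. Value iteration converges geometrically on every chain with $\theta(P)<\exp(-\int_0^1G'\log G')$.

\subsection{Mean-semideviation}
For $\lambda\in(0,1]$, let
\[
\varphi(V)=\E V+\lambda\|(V-\E V)^+\|_2.
\]
This risk measure is coherent \cite{RS} and satisfies Assumption \ref{as:lip} with $r=2$. It is strict, because $\psi(\one_p)=p+\lambda\sqrt p\,(1-p)$.

\begin{proposition}
For all $\lambda\in(0,1]$, $\theta_*\ge e^{-\lambda^2/2}$. As $\lambda\to0$, $\log(1/\theta_*)\sim\lambda^2/2$.
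\end{proposition}

\begin{proof}
For bounded nonconstant $\xi$, put
\[
Y=\frac{(\xi-\E\xi)^+}{\|(\xi-\E\xi)^+\|_2},\qquad\bar y=\E Y\le1,\qquad Z=1+\lambda(Y-\bar y).
\]
Then $Z\ge1-\lambda\bar y\ge0$, $\E Z=1$ and $\psi(\xi)=\E[Z\xi]$. For $z\ge0$,
\[
z\log z-z+1\le\tfrac12(z-1)^2+\tfrac12((1-z)^+)^3.
\]
For $z\ge1$ this follows by comparing second derivatives. For $z\le1$ it follows from the series $\sum_{k\ge2}(1-z)^k/(k(k-1))$. Therefore
\[
\psi(\xi)-\log\E e^\xi\le\E[Z\log Z]\le\tfrac12\lambda^2(1-\bar y^2)+\tfrac12\lambda^3\bar y^3\le\tfrac12\lambda^2.
\]
Thus $\kappa\le\lambda^2/2$, and Proposition \ref{pr:basic}(i) gives the first claim.

For the second, let $V=(\one_p-p)/\sqrt{p(1-p)}$, so that $\sigma:=\|V^+\|_2=\sqrt{1-p}$. Fix $s\in(0,\sigma)$ and put $\xi=\lambda sV-\lambda^2s\sigma$. Then $\psi(\xi)=0$, and
\[
\log\E e^{2\xi}=2\lambda^2s(s-\sigma)+O(\lambda^3),\qquad
\log\E e^\xi=\lambda^2(s^2/2-s\sigma)+O(\lambda^3).
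\]
For small $\lambda$ the first expression is negative, so $\theta_*\le\E e^\xi$. Hence
\[
\liminf_{\lambda\to0}\lambda^{-2}\log(1/\theta_*)\ge s\sigma-s^2/2.
\]
Let $s\uparrow\sigma$ and $p\downarrow0$.
\end{proof}

\section{Optimal Risk-sensitive Control}\label{sec:control}
Consider a Markov control process on $\X$ with feasible action sets $\mathbf A(x)$, a measurable cost $c(x,a)$, and a risk map $\cR_{x,a}$ that is measurable in $(x,a)$. As in \cite{SSO}, for a single-step policy $\pi$ put
\[
\cF^\pi_x(v)=\int\big(c(x,a)+\cR_{x,a}(v)\big)\pi(da|x),\qquad
\cF_x(v)=\inf_{a\in\mathbf A(x)}\{c(x,a)+\cR_{x,a}(v)\}.
\]
A Markov policy $\boldsymbol\pi=[\pi_0,\pi_1,\dots]$ has total risk $J_n(\boldsymbol\pi)=\cF^{\pi_0}\cdots\cF^{\pi_{n-1}}(0)$. We impose a mixing hypothesis on a single reference chain.

\begin{assumption}\label{as:control}
There are a kernel $P$ with invariant law $\mu$ and a strict coherent risk measure $\hat\psi$ such that Assumptions \ref{as:lip} and \ref{as:chain} hold with $\hat\psi$ in place of $\varphi$. For some finite $q\ge q_0$:

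(a) $\cR_{x,a}(v)-\cR_{x,a}(u)\le\hat\psi(v-u;P_x)$ for all feasible $(x,a)$ and $u,v\in L^q(P_x)$;

(b) $|c(x,a)|\le\bar c(x)$ for some $\bar c\in L^q$;

(c) for every $v\in L^q$, the infimum defining $\cF(v)$ is attained a.e.\ by a measurable selector.
\end{assumption}

Condition (c) is automatic for a finite action space.

\begin{theorem}\label{th:control}
Under Assumption \ref{as:control}, the average risk optimality equation $\rho+h=\cF(h)$ has a solution in $\mathbb R\times L^q$. The constant $\rho$ is unique, $h$ is unique up to a constant, and $\cF^n(v)$ converges to $h$ geometrically in $L^q/\mathbb R$ for each $v\in L^q$. If $f$ is a selector for $h$, then for every Markov policy $\boldsymbol\pi$,
\[
\liminf_n\frac{J_n(\boldsymbol\pi)}n\ge\rho=\lim_n\frac{J_n(f^\infty)}n\qquad\mu\text{-a.e.}
\]
\end{theorem}

\begin{proof}
The maps $\cF$ and $\cF^\pi$ are dominated with respect to $\hat\psi$. By Proposition \ref{pr:contr}(ii), $\cF^m$ is a contraction of the Banach space $(L^q/\mathbb R,[\cdot])$. Its unique fixed point is also fixed by $\cF$. Together with Lemma \ref{lm:nonexp}, this proves the assertions about $(\rho,h)$ and $\cF^n$.

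Let $\cU_n=\cF^{\pi_0}\cdots\cF^{\pi_{n-1}}$. Then $\cU_n(h)\ge h+n\rho$, with equality for $f^\infty$. By Lemma \ref{lm:drift}, $\|\cU_n(h)-\cU_n(0)\|_q\le(L+1)\|h\|_q$. Since $q\ge2$, the series $\sum_nn^{-q}|\cU_n(h)-\cU_n(0)|^q$ is integrable. Its terms therefore tend to zero a.e., which proves the last assertion.
\end{proof}

\section{One Example in Arbitrary Dimension}\label{sec:gauss}
A one-dimensional linear Gaussian model under the mean-semideviation is treated in \cite{SSO}, with the control acting on the coefficient. We consider the additive control model
\[
X_{t+1}=bX_t+A_t+N_t,\qquad X_t\in\mathbb R^d,\quad1\le d\le\infty.
\]
Here $0<|b|<1$, the coordinates of the $N_t$ are independent standard normal variables, and $\mathbb R^\infty$ carries the product topology. In continuous time, infinite-dimensional ergodic control has been studied under dissipativity and Lipschitz assumptions \cite{FHT}. Our costs need only be measurable.

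\paragraph{Without control.} Let $P$ be the kernel for $A_t=0$, and let $\mu$ be the product of the laws $\mathcal N(0,(1-b^2)^{-1})$. The Hermite expansion gives $\theta(P)=|b|$. Nelson's hypercontractivity theorem \cite{N} states that $\|Pg\|_2\le\|g\|_{1+b^2}$ in every dimension. Interpolating between $L^1$ and $L^2$ and using Young's inequality, we obtain the inequality of Assumption \ref{as:chain}(a) for \emph{every} $\theta>0$, with $D$ independent of $d$.

Since $\theta_*>0$, Theorem \ref{th:poisson} applies to every $\varphi$ satisfying Assumption \ref{as:lip} that is strict, convex or concave. There is no further restriction on $b$ or on the risk sensitivity, and all constants are independent of the dimension.

\paragraph{With control.} Let $\varphi$ be strict, and let the actions form a finite set of vectors with $\|a\|_{\ell^2}\le\sigma$. Write $Q_{x,a}$ for the transition law and put $\cR_{x,a}(v)=\varphi(v;Q_{x,a})$. By the Cameron--Martin formula, the density $Z=dQ_{x,a}/dP_x$ satisfies
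\begin{equation}\label{eq:density}
Z>0,\qquad\E Z=1,\qquad\E Z^2\le e^{\sigma^2},\qquad\E Z^{-1}\le e^{\sigma^2}.
\end{equation}
Define $\hat\psi(V)=\sup_Z\psi(V;Z\mathbb P)$, where $Z$ ranges over all random variables satisfying \eqref{eq:density}. This is a coherent risk measure, and Assumption \ref{as:control}(a) holds by \eqref{eq:sandwich}. The Cauchy--Schwarz inequality gives
\[
\hat\psi(V)\le C_0e^{\sigma^2/(2r)}\|V\|_{2r},\qquad\E[Z\one_p]\ge e^{-\sigma^2}p^2.
\]
By the first bound, $\hat\psi$ is Lipschitz on $L^{2r}$, and it is law-invariant by the argument used for $\psi$. By the second bound, it is strict. Theorem \ref{th:control} therefore solves the average risk problem for every bounded measurable cost.

\paragraph{Comparison with the Harris-type criteria.} Let $d=\infty$. By the Cameron--Martin theorem, $P_x^n$ and $P_{x'}^n$ are mutually singular for every $n$ whenever $x-x'\notin\ell^2$. Each coset of $\ell^2$ is $\mu$-null, so every set of positive measure contains such a pair. For a Borel set $E$ separating the two laws,
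\[
\cR_x^n(\one_E)=1,\qquad\cR_{x'}^n(\one_E)=0.
\]
Thus no iterate of $\cR$ contracts the oscillation of bounded functions on a set of positive measure. On every such set, the Doeblin condition of \cite{SSO} fails, and so does an oscillation condition of the type used in \cite{ZZ}. For strict $\varphi$, value iteration nevertheless converges geometrically in $L^q$.

\end{document}
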